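\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{SA-\arabic{lem}}
\setlist[enumerate]{label=\normalfont(\roman*),noitemsep,leftmargin=*}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\mK}{m^{\mathtt K}}
\newcommand{\mS}{m^{\mathtt S}}
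\newcommand{\mP}{m^{\mathtt P}}

\title{Boundary Discontinuity Designs with Exact Distances and Noisy Locations:
Minimax Rates and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a boundary discontinuity design with a bivariate score, estimators that use only the distance from each unit to a boundary point cannot converge faster than $n^{-1/4}$ in the worst case, however smooth the regression functions are. We show that a noisy copy of each location breaks this barrier, even when the noise does not shrink, and we find the rate that replaces it. Suppose that the regression functions have integer H\"older smoothness $q\ge2$, that the score density is only known to be continuous and to lie between two sufficiently separated positive bounds, and that the noise is independent and Gaussian with a fixed known variance. At a kink of the boundary, the minimax rate for the treatment effect is $n^{-(1-a)/2}$, where $a=\binom{2q}{q}4^{-q}$ is a Wallis product. The exponents $5/16,\,11/32,\,93/256,\dots$ increase to $1/2$. At a smooth boundary point the rate is given by a different product and is faster when $q>2$. One linear program, with a bandwidth for each polynomial degree, attains both rates without knowing the density or the shape of the boundary. The results extend to real $q>1$, to vanishing noise and, under a cone condition, to higher dimensions. We also obtain pointwise confidence intervals, the minimax uniform rate over planar rectifiable boundaries satisfying a volume condition, and the best rate among releases that keep a unit's direction private.
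\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design compares units on the two sides of a threshold in the score that determines treatment \citep{HTV}. When the score $\bX_i$ has several components, the threshold becomes a boundary $\B$ between a control region $\A_0$ and a treatment region $\A_1$. Geographic borders and eligibility rules based on two tests are the leading examples of such boundary discontinuity (BD) designs \citep{KT,CTYreview}. With potential outcomes $Y_i(0)$ and $Y_i(1)$, the object of interest is the boundary average treatment effect curve
\[
 \tau(\bx)=\E[Y_i(1)-Y_i(0)\mid \bX_i=\bx],\qquad \bx\in\B .
\]
How well $\tau(\bx)$ can be estimated depends on what is recorded about $\bX_i$. For a bivariate score and regression functions of smoothness $q$, two cases have been studied.
\begin{itemize}
\item \emph{Exact locations.} Bivariate local polynomial regression attains the classical rate $n^{-q/(2q+2)}$ \citep{Stone}, with almost no restriction on the boundary \citep{CTYloc}.
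\item \emph{Distances only.} If the estimator at $\bx$ sees the score only through $\|\bX_i-\bx\|$, its worst-case error over rectifiable boundaries is at least of order $n^{-1/4}$, for every $q$. This is Theorem 6 of Cattaneo, Titiunik and Yu \citep{CTY}, henceforth CTY.
\end{itemize}

CTY motivate distances by applications in which coordinates are confidential or poorly measured, and they recommend locations whenever these are reliable. This leaves open how reliable the locations have to be. Confidential coordinates are often published after adding noise \citep{ARZ}. On their own they are of little use, because Gaussian errors in a regressor reduce nonparametric regression to logarithmic rates \citep{FT}. One might therefore expect that appending them to the distances changes little.

This paper shows that it changes the exponent. We observe the outcome, the treatment indicator, the distance to $\bx$, and $\bZ_i=\bX_i+\sigma\bU_i$. For Gaussian $\bU_i$ we determine the minimax rate at every noise scale $\sigma\in[0,1]$. Even when the noise is as large as the study region, the rate improves with $q$ and its exponent approaches the parametric value $1/2$.

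\subsection{Contributions}

Take a planar design, a fixed $\sigma>0$, Gaussian noise and an integer $q\ge2$. As in CTY, the score density is continuous and bounded above and below; our lower bounds need these two bounds to be far enough apart. Theorems \ref{thm:any} and \ref{thm:minimax} show that the minimax rate at any kink of $\B$ is
\begin{equation}\label{eq:wallis}
 n^{-\frac12\left(1-\frac12\cdot\frac34\cdots\frac{2q-1}{2q}\right)} .
\end{equation}
The first factor of the product gives the barrier $n^{-1/4}$, and each further derivative contributes one more factor. The product arises because the problem has $q$ different length scales, one for each degree of the Taylor polynomial.

The geometry of the boundary still matters, for a new reason. A homogeneous polynomial of degree $k$ changes sign at most $k$ times on a half circle, but it can change sign $2k$ times on any longer arc. Every kink has a side whose angle exceeds $\pi$. As a result, smooth points have a different minimax rate, which is faster when $q>2$ (Theorems \ref{thm:smooth} and \ref{thm:minimax}). Table \ref{tab} lists the first exponents.

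\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
 & Distance & \multicolumn{2}{c}{Distance and noisy location} & Distance and best & Exact\\
$q$ & only \citep{CTY} & kink & smooth point & private release & location \citep{Stone}\\
\midrule
2 & $1/4$ & $5/16$ & $5/16$ & $5/16$ & $1/3$\\
3 & $1/4$ & $11/32$ & $7/20$ & $7/20$ & $3/8$\\
4 & $1/4$ & $93/256$ & $13/35$ & $3/8$ & $2/5$\\
\bottomrule
\end{tabular}
\caption{Exponent $b$ of the rate $n^{-b}$ in the plane, for fixed $\sigma>0$. The three middle columns are proved here.}
\label{tab}
\end{table}

The general upper bound allows any known noise law with finite moments, any distance comparable to the Euclidean one, and any boundary that leaves a fixed share of volume on each side. Fractal boundaries are included. Theorem \ref{thm:ci} gives normal confidence intervals at rates arbitrarily close to these upper bounds. Theorem \ref{thm:uniform} shows that, under the uniform loss used by CTY, the minimax rate is \eqref{eq:wallis} with $n/\log n$ in place of $n$. For $q\le2$ the noise law need not be known, provided it is centered (Theorem \ref{thm:unknown}). Theorem \ref{thm:private} finds the best rate when the data provider may choose how to mask the direction of $\bX_i-\bx$.

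The closest result is Theorem 6 of CTY. Its proof makes two models agree in their mean outcome on circles around $\bx$. Our lower bounds start from that idea, and match an increasing number of angular moments on successive annuli. Matching moments to hide a signal in Gaussian noise is a known device \citep{LNS}, and so is the use of sign changes to construct test functions \citep{KS}. Our estimator uses the corrected powers of polynomial regression with errors in variables \citep{CM,CS}. Its criterion, a maximum of moment violations, is in the spirit of \citep{RT}. Local polynomial deconvolution is studied in \citep{DFC}, and RD designs with a mismeasured score in \citep{DL,BBD}; in those models no exact distance is available to localize the main sample. Minimax density estimation on irregular domains, with exact locations, is treated in \citep{BK}. To our knowledge, the rates obtained here and the multiscale constructions behind them are new.

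\subsection{Notation}

$B(\bx,r)$ is the closed Euclidean ball, $|E|$ is Lebesgue measure, and $\omega$ is surface measure on the unit sphere. The letters $\nu$ and $\alpha$ denote multi-indices. $\Pi_k$ is the space of polynomials of degree at most $k$ on $\R^d$. For $Q\in\Pi_k$, $\|Q\|$ is the largest absolute coefficient and $Q_j$ is the homogeneous part of degree $j$. We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all $n\ge n_0$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. The constants $C$ and $n_0$ may depend on $(d,q,L)$ below, on the law of $\bU_i$, and on the boundary when a theorem fixes its local shape. They never depend on $\sigma$ or on the law of the scores and outcomes. Expectations of suprema over $\B$ are outer expectations.

\subsection{Organization}

Section \ref{sec:setup} states the assumptions, and Section \ref{sec:id} explains the moment conditions and the rates. Section \ref{sec:est} treats estimation and inference, Section \ref{sec:minimax} gives the minimax theorems, and Section \ref{sec:ext} contains two extensions. Sections \ref{sec:practice} and \ref{sec:concl} discuss practice and open questions. All proofs are in the supplemental appendix.

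\section{Setup and Assumptions}\label{sec:setup}

Fix $d\ge2$, $q>1$ and $L\ge2$, and let $p=\lceil q\rceil-1$. The set $\X=[-1,1]^d$ is partitioned into Borel sets $\A_0$ and $\A_1$ with common boundary $\B$. Let $T_i=\1(\bX_i\in\A_1)$ and $Y_i=Y_i(T_i)$.

\begin{assumption}[Data Generating Process]\label{a:dgp}
The vectors $(Y_i(0),Y_i(1),\bX_i)$, $i\le n$, are i.i.d., and for $t\in\{0,1\}$:
\begin{enumerate}
\item $\bX_i$ has a continuous density $f$ on $\X$, with $L^{-1}\le f\le L$.
\item The partial derivatives of $\mu_t(\bu)=\E[Y_i(t)\mid\bX_i=\bu]$ of orders $0,\dots,p$ are bounded by $L$, and those of order $p$ are H\"older continuous with exponent $q-p$ and constant $L$.
\item $\operatorname{Var}[Y_i(t)\mid\bX_i]\ge L^{-1}$ and $\E[|Y_i(t)|^{d+3}\mid\bX_i]\le L$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Noisy Locations]\label{a:noise}
$\bZ_i=\bX_i+\sigma\bU_i$, where $\sigma\in[0,1]$ is known and may depend on $n$. The $\bU_i$ are i.i.d., are independent of all scores and outcomes, and have a known law with finite moments of all orders.
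\end{assumption}

\begin{assumption}[Distance and Boundary at $\bx$]\label{a:geom}
\leavevmode
\begin{enumerate}
\item $D_i(\bx)=\dist(\bX_i,\bx)$ for a measurable function with $L^{-1}\|\bu-\bx\|\le\dist(\bu,\bx)\le L\|\bu-\bx\|$.
\item $B(\bx,1/L)\subset\X$, and $|\A_t\cap B(\bx,r)|\ge r^d/L$ for $r\le1/L$ and $t\in\{0,1\}$.
\end{enumerate}
\end{assumption}

Let $\mathcal T$ be the class of estimators whose value at $\bx$ is a measurable function of $\bx$ and $(Y_i,T_i,D_i(\bx),\bZ_i)_{i\le n}$. As in CTY, the estimator at $\bx$ may not use distances to other points. Some restriction of this kind is needed, since distances to $d+1$ points in general position reveal the location.

When $d=2$, suppose that near $\bx$ the boundary consists of two regular $C^1$ arcs that start at $\bx$ and separate the two regions. We call $\bx$ a \emph{smooth point} if the angle of $\A_1$ at $\bx$ is $\pi$, and a \emph{kink} if this angle lies in $(0,2\pi)\setminus\{\pi\}$. For any $d$, a region \emph{contains the cone over $\Omega$ at $\bx$} if $\Omega$ is a nonempty open subset of the unit sphere and, for some $r_0>0$, the region contains $\bx+r\theta$ for all $\theta\in\Omega$ and $0<r<r_0$.

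\section{Identification and Interpretation}\label{sec:id}

The map $Q\mapsto\E[Q(\cdot+\bU_i)]$ preserves the leading part of a polynomial, so it is invertible on each $\Pi_k$. Let $C_\nu$ be the preimage of $\bu^\nu$, and set $W_{\nu,i}=\sigma^{|\nu|}C_\nu((\bZ_i-\bx)/\sigma)$. This is a polynomial in $(\bZ_i-\bx,\sigma)$, so it is also defined at $\sigma=0$. For Gaussian noise the $C_\nu$ are Hermite polynomials. By construction,
\begin{equation}\label{eq:W}
 \E[W_{\nu,i}\mid\bX_i,Y_i]=(\bX_i-\bx)^\nu,\qquad
 |W_{\nu,i}|\lesssim(\|\bX_i-\bx\|+\sigma)^{|\nu|}(1+\|\bU_i\|)^{|\nu|}.
\end{equation}
For $P(\bu)=\sum_{|\alpha|\le p}\beta_\alpha\bu^\alpha$ define
\[
 \widehat S_{t,\nu}(r,P)=\frac1n\sum_{i=1}^n\1(T_i=t,\,D_i(\bx)\le r)
 \Big(W_{\nu,i}Y_i-\sum_{|\alpha|\le p}\beta_\alpha W_{\nu+\alpha,i}\Big).
\]
Its expectation is
\begin{equation}\label{eq:S}
 S_{t,\nu}(r,P)=\int_{\{\bu\in\A_t:\,\dist(\bu,\bx)\le r\}}
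 (\bu-\bx)^\nu\,\{\mu_t(\bu)-P(\bu-\bx)\}\,f(\bu)\dif\bu .
\end{equation}
Thus the normal equations of location-based local polynomial regression can be estimated without bias. The distance selects the nearby units, and the noisy coordinates are used only through finitely many moments.

These equations differ greatly in precision. At a radius $h<\sigma$, the instrument $(\bu-\bx)^\nu$ has size $h^{|\nu|}$ while its proxy has size $\sigma^{|\nu|}$. If all equations are used at one bandwidth, the usual bias--variance bound is $h^q+(\sigma/h)^p(nh^d)^{-1/2}$. For $d=2$, $\sigma=1$ and integer $q$, its minimum is again of order $n^{-1/4}$.

A better bound comes from working downwards in the degree. Suppose that the Taylor coefficients of degree $k+1$ are known to within $e_{k+1}$, and that instruments of degree $m_k$ suffice for those of degree $k$. At radius $h$, the error in the latter is about $e_{k+1}h+h^{-k}(\sigma/h)^{m_k}(nh^d)^{-1/2}$. Minimizing over $h$ at each step leads to the following quantities.

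A \emph{profile} is a nondecreasing sequence of integers $m=(m_0,\dots,m_p)$ with $0\le m_k\le k$. Put $s=\max\{\sigma,n^{-1/(2q+d)}\}$ and $N=ns^{2q+d}\ge1$, and for $k=0,\dots,p$ let
\begin{equation}\label{eq:def}
\begin{gathered}
 w_k=k+m_k+\frac d2,\qquad a_k=\prod_{j=k}^p\frac{w_j}{w_j+\min\{1,q-j\}},\\
 h_k=sN^{-a_k/(2w_k)},\qquad e_k=s^{q-k}N^{-(1-a_k)/2}.
\end{gathered}
\end{equation}
The \emph{rate} of the profile is
\[
 \rho_n(m)=e_0=s^q\,(ns^{2q+d})^{-(1-a_0)/2}.
\]
Three profiles will appear: $\mK_k=k$, $\mS_k=\lceil k/2\rceil$ and $\mP_k=\min\{k,1\}$. For $d=2$, $\sigma=1$ and integer $q$, $\rho_n(\mK)$ is \eqref{eq:wallis}.

\section{Estimation and Inference}\label{sec:est}

For each side $t$, let $\widehat P_t$ be a measurable minimizer over $\{P\in\Pi_p:\|P\|\le L\}$ of
\begin{equation}\label{eq:J}
 \widehat\J_t(P)=\max_{m\in\{\mK,\mS\}}\ \max_{0\le k\le p}\ \max_{|\nu|\le m_k}\ \sup_{r\le h_k}\
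 \frac{|\widehat S_{t,\nu}(r,P)|}{e_k\,h_k^{d+k+|\nu|}},
\end{equation}
where $h_k$ and $e_k$ are computed from $m$. The estimator is $\widehat\tau(\bx)=\widehat P_1(0)-\widehat P_0(0)$.

\subsection{Convergence Rates}

\begin{thm}[Convergence Rates: Arbitrary Boundary]\label{thm:any}
Let Assumptions \ref{a:dgp} and \ref{a:noise} hold.
\begin{enumerate}
\item If Assumption \ref{a:geom} holds at $\bx$, then $\E|\widehat\tau(\bx)-\tau(\bx)|\lesssim\rho_n(\mK)$.
\item Suppose that $\dist$ is Euclidean, that Assumption \ref{a:geom} holds at every $\bx\in\B$, and that $s$, $h_k$ and $e_k$ are computed with $n/\log n$ in place of $n$. Then $\E\sup_{\bx\in\B}|\widehat\tau(\bx)-\tau(\bx)|\lesssim\rho_{n/\log n}(\mK)$.
\end{enumerate}
\end{thm}

Where the boundary is smooth, instruments of half the degree are enough, and the same estimator exploits this.

\begin{thm}[Convergence Rate: Smooth Boundary]\label{thm:smooth}
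Let Assumptions \ref{a:dgp}--\ref{a:geom} hold with $d=2$ and Euclidean distance. If $\bx$ is a smooth point, then $\E|\widehat\tau(\bx)-\tau(\bx)|\lesssim\rho_n(\mS)$.
\end{thm}

\subsection{Uncertainty Quantification}

Let $\widehat\beta_{t,\alpha}$ be the coefficients of $\widehat P_t$, and form the adjusted outcomes
\[
 \widetilde Y_i=Y_i-\sum_{1\le|\alpha|\le p}\widehat\beta_{T_i,\alpha}W_{\alpha,i}.
\]
Let $n_t$, $\bar Y_t$ and $\widehat V_t$ be the number, sample mean and sample variance of the $\widetilde Y_i$ with $T_i=t$ and $D_i(\bx)\le h$. The ordinary two-sample statistic is then valid.

\begin{thm}[Statistical Inference]\label{thm:ci}
Let Assumptions \ref{a:dgp}--\ref{a:geom} hold. Compute $h_0$ from $\mK$, or from $\mS$ under the conditions of Theorem \ref{thm:smooth}. If $h/h_0\to0$ and $nh^d\to\infty$, then
\[
 \frac{\bar Y_1-\bar Y_0-\tau(\bx)}{(\widehat V_1/n_1+\widehat V_0/n_0)^{1/2}}\rightsquigarrow\mathsf{Normal}(0,1),
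\]
and the denominator is of order $(nh^d)^{-1/2}$ in probability.
\end{thm}

Since $\rho_n(m)=(nh_0^d)^{-1/2}$, the length of the resulting interval exceeds $\rho_n(m)$ by a factor that may diverge arbitrarily slowly.

\subsection{Discussion and Implementation}

The supremum in \eqref{eq:J} is a maximum over the observed distances, so $\widehat P_t$ solves a linear program. Its inputs are the data, $q$, $L$, $\sigma$ and the moments of $\bU_i$ up to order $2p$. It needs no map of the boundary and no density estimate.

The dependence on the noise scale is easiest to see from
\[
 \rho_n(m)=n^{-q/(2q+d)}\,N^{\frac12\left(a_0-\frac d{2q+d}\right)}.
\]
For $m\equiv0$ the product $a_0$ telescopes to $d/(2q+d)$, and for each of our three profiles it is strictly larger. Hence $\rho_n(m)$ has the order of the location-based rate if and only if $\sigma\lesssim n^{-1/(2q+d)}$. As $q\to\infty$ with $d=2$, $a_0$ has order $q^{-1/2}$ for $\mK$, order $q^{-2/3}$ for $\mS$, and order $q^{-1}$ for exact locations.

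\section{Minimax Convergence Rates}\label{sec:minimax}

The upper bounds cannot be improved. For given regions, let
\[
 \mathfrak R_n(\bx)=\inf_{\widetilde\tau\in\mathcal T}\ \sup_{\P}\ \E_\P|\widetilde\tau(\bx)-\tau(\bx)|,
\]
where the supremum is over the laws that satisfy Assumption \ref{a:dgp}.

\begin{thm}[Pointwise Minimax Rate]\label{thm:minimax}
Let $\dist$ be Euclidean, and let Assumption \ref{a:noise} hold with standard Gaussian $\bU_i$. In (i) and (ii), fix regions that satisfy Assumption \ref{a:geom} at $\bx$, and let $L$ be large enough in terms of $d$, $q$ and the angle or cone at $\bx$.
\begin{enumerate}
\item If $d=2$ and $\bx$ is a kink, or if $d\ge3$ and one region contains a cone at $\bx$, then $\mathfrak R_n(\bx)\asymp\rho_n(\mK)$.
\item If $d=2$ and $\bx$ is a smooth point, then $\mathfrak R_n(\bx)\asymp\rho_n(\mS)$.
\item Let $d=2$, and let $L$ be large enough in terms of $q$. There are regions, depending on $(n,\sigma)$, that satisfy Assumption \ref{a:geom} at $0$ and whose boundary is a Jordan curve through $0$ of length at most $L$, such that $\mathfrak R_n(0)\asymp\rho_n(\mK)$ even if $f$ is restricted to be uniform.
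\end{enumerate}
\end{thm}

Each lower bound uses one density for both hypotheses, so it persists if the density is disclosed to the analyst. In (i) and (ii) that density varies on small scales. Part (iii) shows that the shape of the boundary alone can force the same rate. Part (ii) should be compared with Theorem 3 of CTY, which gives the usual bias order on smooth boundaries. The proof of that theorem differentiates $f$, and so it gives no bound that is uniform over the class considered here.

\begin{thm}[Uniform Minimax Rate]\label{thm:uniform}
Let $d=2$, let $\dist$ be Euclidean, and let Assumption \ref{a:noise} hold with standard Gaussian $\bU_i$. Let $\mathcal P$ consist of the regions and laws for which $\B$ is a Jordan curve of length at most $L$, Assumption \ref{a:dgp} holds, and Assumption \ref{a:geom} holds at every point of $\B$. If $L$ is large enough in terms of $q$, then
\[
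 \inf_{\widetilde\tau\in\mathcal T}\ \sup_{\mathcal P}\ \E\sup_{\bx\in\B}|\widetilde\tau(\bx)-\tau(\bx)|\asymp\rho_{n/\log n}(\mK).
\]
\end{thm}

The restriction $\sigma\le1$ is a normalization. For a fixed $\sigma>1$ the rates are those of $\sigma=1$: the upper bounds follow by absorbing $\sigma$ into $\bU_i$, and adding independent noise cannot reduce the minimax risk.

\section{Extensions}\label{sec:ext}

\subsection{Unknown Error Distribution}

When the noise is a measurement error, its law is rarely known. For local linear fits this costs nothing in rate.

\begin{thm}[Unknown Error Distribution]\label{thm:unknown}
Let $1<q\le2$, and let Assumptions \ref{a:dgp} and \ref{a:geom} hold. Suppose that $\bZ_i=\bX_i+\bU_i$, where the $\bU_i$ are i.i.d., are independent of all scores and outcomes, and satisfy $\E\bU_i=0$ and $\E\|\bU_i\|^4\le L$. There is an estimator in $\mathcal T$, not depending on the law of $\bU_i$, whose risk at $\bx$ is $\lesssim\rho_n(\mK)$, computed at $\sigma=1$, uniformly over these laws.
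\end{thm}

\subsection{Optimal Private Releases}

A data provider is not limited to additive noise. Suppose that $\bZ_i$ is drawn from a Markov kernel $\mathsf Q(\cdot\mid\bX_i)$, independently of the outcomes and of the other units. Call $\mathsf Q$ \emph{$\sigma$-private at $\bx$} if
\[
 \mathsf Q(F\mid\bu)\le\exp(\|\bu-\bu'\|/\sigma)\,\mathsf Q(F\mid\bu')
\]
for all events $F$ and all $\bu,\bu'$ in the same region with $\|\bu-\bx\|=\|\bu'-\bx\|$. This is geo-indistinguishability \citep{ABCP}, imposed among the locations that the distance and the treatment indicator do not already separate. It does not protect $Y_i$, $T_i$ or $D_i(\bx)$.

\begin{thm}[Optimal Private Release]\label{thm:private}
Let $\dist$ be Euclidean and $\sigma\in(0,1]$. Suppose that Assumption \ref{a:geom} holds, that one region contains a cone at $\bx$, and that $L$ is large enough in terms of $d$, $q$ and the cone. Then the infimum of $\mathfrak R_n(\bx)$ over all $\sigma$-private kernels is $\asymp\rho_n(\mP)$. For $d=2$ and fixed $\sigma$, this is of order $n^{-(2q+1)/(4q+8)}$.
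\end{thm}

\section{Recommendations for Practice}\label{sec:practice}

An analyst who has distances computed from the true locations should keep any masked coordinates that accompany them. In a standard RD design, linear adjustment for covariates leaves the rate unchanged \citep{CCFT}. Here the masked coordinates improve it. In the planar local linear case with fixed noise, the gradient is estimated at a radius of order $n^{-1/8}$, and the adjusted outcomes are averaged at the smaller radius $n^{-3/16}$.

For a data provider with finitely many evaluation points, one file is enough. It should report each unit's nearest evaluation point and the distance to it, since the estimator uses only units within a shrinking radius. These conclusions are asymptotic, and we have not studied finite-sample performance.

\section{Conclusion}\label{sec:concl}

The $n^{-1/4}$ barrier for distance-based methods disappears once noisy locations are available, and the minimax exponent becomes a product with one factor for each polynomial degree. Several questions remain. Noise with a nonsmooth density, such as a uniform displacement in a disc, may allow faster rates than Gaussian noise. Faster rates may also be possible for a fixed polygonal boundary with a smooth score density. We have not treated adaptation to unknown $q$ or uniform confidence bands.

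\appendix
\renewcommand{\thesection}{SA-\arabic{section}}
\bigskip
\begin{center}\Large\bf Supplemental Appendix\end{center}

\section{Preliminary Lemmas}

Except in statements that are uniform over $\B$, we translate so that $\bx=0$. We fix a side $t$, drop it from the notation, and write $\A=\A_t$, $D=D_i(0)$ and $G_r=\{\bu\in\A:\dist(\bu,0)\le r\}$. By Assumption \ref{a:geom}, $G_r\subset B(0,Lr)$ and $|G_r|\asymp r^d$ for $r\le1$.

\subsection{Bandwidths and Polynomial Inequalities}

\begin{lem}[Bandwidths]\label{l:band}
For every profile and all $j,k\in\{0,\dots,p\}$:
\begin{enumerate}
\item $e_kh_k^k=(s/h_k)^{m_k}(nh_k^d)^{-1/2}$, $e_p=h_p^{q-p}$, and $e_k=e_{k+1}h_k$ if $k<p$;
\item $h_0\le\dots\le h_p\le\min\{s,n^{-1/(4q+d)}\}$ and $e_0\le n^{-1/(d+2)}$;
\item $e_jh_k^j\le e_kh_k^k$ and $h_k^q\le e_kh_k^k$.
\end{enumerate}
\end{lem}

\begin{proof}
The first identity is $(h_k/s)^{w_k}=N^{-a_k/2}$ rewritten. The other two follow from $a_{k+1}-a_k=\min\{1,q-k\}\,a_k/w_k$, where $a_{p+1}=1$.

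For $k<p$ we have $a_k/w_k=a_{k+1}/(w_k+1)\ge a_{k+1}/w_{k+1}$. As $N\ge1$, the $h_k$ are nondecreasing and at most $s$. By (i), $h_p^{q+m_p+d/2}=s^{m_p}n^{-1/2}\le n^{-1/2}$, and $m_p<q$. Also $e_0\le h_0$, so $e_0^{d+2}\le e_0^2h_0^d=1/n$. This proves (ii).

Finally,
\begin{equation}\label{eq:ratio}
 e_{j+1}r^{j+1}/(e_jr^j)=r/h_j\qquad(j<p),
\end{equation}
so $j\mapsto e_jh_k^j$ is largest at $j=k$. Moreover $h_k^q\le h_p^{q-p}h_k^p=e_ph_k^p$.
\end{proof}

The next lemma is standard; compare Lemma SA-2 of CTY.

\begin{lem}[Gram]\label{l:gram}
Let $E\subset B(0,L)$ have $|E|\ge c_0>0$, and let $L^{-1}\le f\le L$ on $E$. For $k\le p$ and $Q\in\Pi_k$,
\[
 \|Q\|\le C\max_{|\nu|\le k}\Big|\int_E\bv^\nu Qf\dif\bv\Big|,\qquad C=C(d,p,L,c_0).
\]
\end{lem}

\begin{proof}
As $\varepsilon\downarrow0$, $\sup_{\|Q\|=1}|\{\bv\in B(0,L):|Q(\bv)|\le\varepsilon\}|\to0$. Otherwise, by compactness, a nonzero polynomial would vanish on a set of positive measure. Choosing $\varepsilon$ so that the supremum is at most $c_0/2$ gives $\int_EQ^2f\ge c\|Q\|^2$. Now expand one factor $Q$ in monomials.
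\end{proof}

\begin{lem}[Half-Plane Inequality]\label{l:half}
Let $d=2$. There are $\eta,C>0$, depending only on $(p,L)$, with the following property. Let $\mathbb H$ be a half-plane whose edge contains $0$, let $|(E\triangle\mathbb H)\cap B(0,1)|\le\eta$, and let $L^{-1}\le f\le L$ on $B(0,1)$. For $k\le p$ and $Q\in\Pi_k$,
\[
 \|Q\|\le C\,\Theta,\qquad
 \Theta=\max_{|\nu|\le\lceil k/2\rceil}\ \sup_{\lambda\le1}\Big|\int_{E\cap B(0,\lambda)}\bv^\nu Qf\dif\bv\Big| .
\]
\end{lem}

\begin{proof}
Replacing $E$ by $\mathbb H$ changes $\Theta$ by at most $C\eta\|Q\|$, so it suffices to treat $E=\mathbb H$. Let $Q\ne0$ and $l=\lceil k/2\rceil$, and use a polar angle $\theta\in[0,\pi]$ on $\mathbb H$.

\emph{A scale with a dominant degree.} Fix $\varepsilon\in(0,1)$ and consider $\lambda=\varepsilon^{3b}$ for $b=0,\dots,\binom{k+1}2$. For two nonzero homogeneous parts $Q_i$ and $Q_j$, the ratio $\lambda^i\|Q_i\|/(\lambda^j\|Q_j\|)$ lies in $[\varepsilon,1/\varepsilon]$ for at most one $b$. There are at most $\binom{k+1}2$ pairs. Hence, for one of these $\lambda$ and some $j\le k$,
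\[
 \lambda^i\|Q_i\|\le\varepsilon\lambda^j\|Q_j\|\qquad\text{for all }i\ne j .
\]

\emph{An instrument with the sign of $Q_j$.} The polynomial $Q_j$ vanishes on at most $j$ lines through $0$, so it changes sign at no more than $j$ angles in $(0,\pi)$. List these angles, and add the angle $0$ if their number is odd. This gives $\theta_1,\dots,\theta_{2l'}$ with $l'\le l$. The product $\prod_i\sin((\theta-\theta_i)/2)$ is a trigonometric polynomial of degree $l'$. Therefore
\[
 \Gamma(\bv)=\pm\|\bv\|^l\prod_{i\le 2l'}\sin\frac{\theta-\theta_i}2
\]
is a linear combination, with bounded coefficients, of the functions $\|\bv\|^{l-|\nu|}\bv^\nu$ with $|\nu|\le l$. Choose the sign so that $\Gamma Q_j\ge0$ on $\mathbb H$. The integral of $|\Gamma Q_j|/\|Q_j\|$ over $\mathbb H\cap B(0,1)$ is positive and continuous in the angles, in $\mathbb H$ and in $Q_j/\|Q_j\|$. By compactness it is at least some $c>0$.

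\emph{Conclusion.} After rescaling by $\lambda$, we obtain
\[
 \int_{\mathbb H\cap B(0,\lambda)}\Gamma Qf\dif\bv\ \ge\ \lambda^{2+l}\,(c/L-CL\varepsilon)\,\lambda^j\|Q_j\| .
\]
Fix $\varepsilon$ so that the bracket is at least $c/(2L)$. Then $\lambda$ is bounded below, and the right side is $\gtrsim\|Q\|$. For $b\ge1$ and $\|\bv\|\le\lambda$ we have $\|\bv\|^b=\lambda^b-\int_0^\lambda br^{b-1}\1(\|\bv\|\le r)\dif r$. Hence the left side is $\lesssim\Theta$.
\end{proof}

\subsection{A Hidden Polynomial}\label{sec:hidden}

In this subsection $\dist$ is Euclidean. Fix a profile $m$ and a constant $K\ge2$. Let $H_0=1$, and let $H_k$ be homogeneous polynomials of degree $k$ with $H_k(\theta_*)=1$ for a common unit vector $\theta_*$. Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and equal to $0$ on $[1,\infty)$. For a small constant $\kappa>0$, put
\[
 P^\circ=\sum_{k=0}^pe_kH_k,\qquad g(\bu)=\kappa\,P^\circ(\bu)\,\psi(\|\bu\|/h_p).
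\]
Then $g(h_p\bv)=\kappa h_p^q\,\psi(\|\bv\|)\sum_ke_kh_p^{k-q}H_k(\bv)$, and $e_kh_p^{k-q}\le1$ by Lemma \ref{l:band}. So, for small $\kappa$, the function $g$ satisfies Assumption \ref{a:dgp}(ii), and $|g|\le1/2$.

We compare two hypotheses with the same density and with outcomes in $\{-1,1\}$. Under $\P_0$, both regression functions vanish. Under $\P_1$, the regression function of the chosen side is $g$ and the other vanishes. Assumption \ref{a:dgp}(iii) holds in both cases, and the two values of $\tau(0)$ differ by $\kappa e_0$.

Partition $(0,h_p]$ by intersecting it with $(0,Kh_0]$ and with $(Kh_{k-1},Kh_k]$ for $k=1,\dots,p$. Call the pieces $I_0,\dots,I_p$; some may be empty. Let $M(r)=\sum_je_jr^j$ and $\lambda_j(r)=e_jr^j/M(r)$. For a probability vector $\lambda$ write $H_\lambda=\sum_j\lambda_jH_j$, so that $P^\circ(r\theta)=M(r)H_{\lambda(r)}(\theta)$ for unit vectors $\theta$. By Lemma \ref{l:band}(iii) and \eqref{eq:ratio},
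\begin{equation}\label{eq:zone}
 M(r)\le(p+1)K^pe_kh_k^k\quad\text{and}\quad\sum_{j<k}\lambda_j(r)\le\frac pK\qquad\text{for }r\in I_k .
\end{equation}
Let $V_k$ be the space of restrictions to the unit sphere of polynomials of degree less than $m_k$. We say that $(\A,f)$ \emph{hides} $P^\circ$ if
\begin{equation}\label{eq:hide}
 \int\1(r\theta\in\A)\,f(r\theta)\,P^\circ(r\theta)\,Q(\theta)\dif\omega(\theta)=0
 \qquad\text{for all }1\le k\le p,\ r\in I_k,\ Q\in V_k .
\end{equation}

\begin{lem}[Information]\label{l:info}
Let $\bU_i$ be standard Gaussian. If $f\le L$ is a measurable density and $(\A,f)$ hides $P^\circ$, then the chi-square divergence of $\P_1$ from $\P_0$ for one observation $(Y,T,D,\bZ)$ is $\lesssim\kappa^2/n$.
\end{lem}

\begin{proof}
The law of $O=(T,D,\bZ)$ is the same under both hypotheses, and under $\P_0$ the outcome is a fair sign independent of $O$. So the divergence equals $\E[\bar g(O)^2]$, where $\bar g(O)=\E[g(\bX)\1(\bX\in\A)\mid O]$.

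Let $\pi_r$ be the law of $\bX$ given $\bX\in\A$ and $D=r$. Let $\iota(r)$ be the expectation of $\bar g^2$ under the same conditioning, and let $g_r=\sup_{\|\bu\|=r}|g(\bu)|$. We claim that
\begin{equation}\label{eq:ring}
 \iota(r)\lesssim\min\{1,r/\sigma\}^{2m_k}\,g_r^2\qquad\text{for }r\in I_k .
\end{equation}
This is clear if $m_k=0$ or $r>\sigma$. Otherwise, with $\varphi$ the standard Gaussian density,
\[
 \iota(r)=\int\frac{\{\int g(\bu)\varphi(\bz-\bu/\sigma)\,\pi_r(\mathrm d\bu)\}^2}
 {\int\varphi(\bz-\bu/\sigma)\,\pi_r(\mathrm d\bu)}\dif\bz .
\]
Expand $\varphi(\bz-\bu/\sigma)$ in powers of $\bu/\sigma$. The cutoff $\psi$ is constant on the sphere of radius $r$, so \eqref{eq:hide} removes all terms of degree less than $m_k$. The inner integral in the numerator is therefore at most $Cg_r(r/\sigma)^{m_k}(1+\|\bz\|)^p\exp(\|\bz\|)\varphi(\bz)$ in absolute value. The denominator is at least $c\exp(-\|\bz\|)\varphi(\bz)$. Integrating over $\bz$ proves \eqref{eq:ring}.

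For $r\in I_k$ we have $\min\{1,r/\sigma\}\le Kh_k/s$. This is immediate if $s=\sigma$; otherwise $N=1$ and $h_k=s$. Also $\P(D\in I_k)\lesssim h_k^d$, and $g_r\lesssim\kappa e_kh_k^k$ by \eqref{eq:zone}. Lemma \ref{l:band}(i) now gives
\[
 \E[\bar g(O)^2]\lesssim\kappa^2\sum_{k=0}^ph_k^d\,(h_k/s)^{2m_k}(e_kh_k^k)^2=\frac{(p+1)\kappa^2}n .\qedhere
\]
\end{proof}

\begin{lem}[A Hiding Density]\label{l:dens}
Suppose that $\A$ contains the cone over $\Omega$ at $0$. Suppose also that, for each $k=1,\dots,p$, some nonzero homogeneous polynomial of degree $k$ is orthogonal to $V_k$ in $L^2(\Omega,\omega)$. Then one can choose $H_1,\dots,H_p$ and constants $K$ and $L_0$, depending only on $(d,m,\Omega)$, such that for all large $n$ there is a measurable density $f$ with $L_0^{-1}\le f\le L_0$ for which $(\A,f)$ hides $P^\circ$. This density is constant outside $B(0,h_p)$.
\end{lem}

\begin{proof}
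Choose $\theta_*$ at which none of the given polynomials vanishes, and rescale them to obtain the $H_k$. Since $m$ is nondecreasing, $H_j$ is orthogonal to $V_k$ on $\Omega$ whenever $j\ge k$.

Each $H_\lambda$ equals $1$ at $\theta_*$. A product of two nonzero real-analytic functions on the sphere cannot vanish on $\Omega$. By compactness, the form $(Q',Q)\mapsto\int_\Omega H_\lambda^2Q'Q\dif\omega$ on $V_k$ is thus positive definite, uniformly in $\lambda$.

Let $k\ge1$, $r\in I_k$ and $\lambda=\lambda(r)$. Define $Q^r\in V_k$ by
\begin{equation}\label{eq:corr}
 \int_\Omega H_\lambda^2\,Q^rQ\dif\omega
 =-\int_\Omega H_\lambda Q\dif\omega-\frac1K\int\1(r\theta\in\A)\,H_\lambda Q\dif\omega
 \qquad\text{for all }Q\in V_k .
\end{equation}
Only the terms $\lambda_jH_j$ with $j<k$ contribute to the first integral on the right. By \eqref{eq:zone}, the right side is at most $CK^{-1}\sup|Q|$ in absolute value, with $C$ independent of $K$. Hence $|H_\lambda Q^r|\le1$ on the sphere once $K$ is large. Set
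\[
 \widetilde f(r\theta)=1+K\,\1(\theta\in\Omega)\{1+H_{\lambda(r)}(\theta)Q^r(\theta)\}
 \qquad\text{for }r\in I_1\cup\dots\cup I_p,
\]
and $\widetilde f=1$ elsewhere. This function is measurable, with $1\le\widetilde f\le1+2K$. For large $n$, the region $\A$ contains $r\Omega$ for every $0<r\le h_p$, and then \eqref{eq:corr} is \eqref{eq:hide} for $\widetilde f$. Normalize $\widetilde f$ to obtain $f$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorems \ref{thm:any} and \ref{thm:smooth}}

\emph{Step 1: sampling error.} For i.i.d.\ pairs $(\xi_i,D_i)$,
\[
 \E\sup_r\Big|\sum_{i=1}^n\{\xi_i\1(D_i\le r)-\E[\xi_i\1(D_i\le r)]\}\Big|^2\le16\,n\,\E\xi_1^2 .
\]
To see this, symmetrize, order the units by $D_i$ conditionally on the data, and apply Doob's inequality. We use the bound with $\xi_i$ equal to $\1(\bX_i\in G_{h_k})W_{\nu,i}Y_i$ or to $\1(\bX_i\in G_{h_k})W_{\nu+\alpha,i}$. By \eqref{eq:W} and $h_k\le s\le1$, both satisfy $\E\xi_i^2\lesssim s^{2|\nu|}h_k^d$. For $|\nu|\le m_k$, Lemma \ref{l:band}(i) gives
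\begin{equation}\label{eq:noise}
 s^{|\nu|}(h_k^d/n)^{1/2}=h_k^{d+|\nu|}(s/h_k)^{|\nu|}(nh_k^d)^{-1/2}\le e_kh_k^{d+k+|\nu|}.
\end{equation}
Let $\Delta$ be the supremum over $\|P\|\le L$ of \eqref{eq:J} with $\widehat S-S$ in place of $\widehat S$. We have shown that $\E\Delta^2\lesssim1$.

\emph{Step 2: population inequalities.} Let $\J$ be \eqref{eq:J} with $S$ in place of $\widehat S$, and let $P^*$ be the Taylor polynomial of $\mu$ at $0$ of degree $p$. Then $\|P^*\|\le L$ and $|\mu-P^*|\lesssim h_k^q$ on $G_{h_k}$. By \eqref{eq:S} and Lemma \ref{l:band}(iii), $\J(P^*)\lesssim1$. By minimality, $\J(\widehat P)\le\J(P^*)+2\Delta$. Put $R=\widehat P-P^*$ and $\Lambda=2\J(P^*)+2\Delta$, so that $\E\Lambda\lesssim1$. Subtracting \eqref{eq:S} at the two polynomials gives, for both profiles,
\begin{equation}\label{eq:pop}
 \Big|\int_{G_r}\bu^\nu Rf\dif\bu\Big|\le\Lambda\,e_kh_k^{d+k+|\nu|}
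 \qquad(k\le p,\ |\nu|\le m_k,\ r\le h_k).
\end{equation}

\emph{Step 3: descent on the degree.} Take $m=\mK$ for Theorem \ref{thm:any} and $m=\mS$ for Theorem \ref{thm:smooth}. We show that
\begin{equation}\label{eq:coef}
 \|R_k\|\lesssim\Lambda e_k\qquad\text{for }k=p,p-1,\dots,0 .
\end{equation}
Assume the bound for all degrees above $k$. Let $h=h_k$ and $Q(\bv)=\sum_{j\le k}R_j(h\bv)$. On $G_h$, Lemma \ref{l:band}(iii) gives $\sum_{j>k}|R_j|\lesssim\Lambda\sum_{j>k}e_jh^j\lesssim\Lambda e_kh^k$. Substituting $\bu=h\bv$ in \eqref{eq:pop} therefore yields
\[
 \Big|\int_{G_r/h}\bv^\nu Q(\bv)f(h\bv)\dif\bv\Big|\lesssim\Lambda e_kh^k\qquad(|\nu|\le m_k,\ r\le h).
\]
If $m=\mK$, apply Lemma \ref{l:gram} with $E=G_h/h$. If $m=\mS$, apply Lemma \ref{l:half} with $E=\A/h$; at a smooth point this set converges in measure on $B(0,1)$ to a half-plane, and $h\le n^{-1/(4q+d)}$. In both cases $h^k\|R_k\|\le\|Q\|\lesssim\Lambda e_kh^k$, which proves \eqref{eq:coef}. The case $k=0$, applied to each side, proves the two pointwise statements.

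\emph{Step 4: uniformity.} Let $\tilde n=n/\log n$. The constants in Steps 2 and 3 for $\mK$ do not depend on $\bx$, so it suffices to show that $\E\sup_{\bx\in\B}\Delta\lesssim1$. We use Corollary 5.1 of \citep{CCK}. For a pointwise measurable VC-subgraph class with envelope $F$ and second moments at most $\varsigma^2\le\|F\|_2^2$, it gives
\[
 \E\sup_\xi\Big|\sum_{i=1}^n(\xi_i-\E\xi_i)\Big|\le C\Big(\varsigma\sqrt{n\ell}+\big\|\max_{i\le n}F_i\big\|_2\,\ell\Big),
 \qquad\ell=1+\log(\|F\|_2/\varsigma),
\]
where $C$ depends only on the VC index.

Each summand in Step 1, indexed by $(\bx,r)$, is the indicator of a ball times an element of a fixed finite-dimensional space of functions. These summands therefore form a VC-subgraph class of bounded index. Allowing all centers and all $r<2h_k$ makes the class pointwise measurable. We may take $F=Cs^{|\nu|}(1+|Y|)(1+\|\bU\|)^{2p}$ and $\varsigma^2\asymp s^{2|\nu|}h_k^d$. Then $\|\max_iF_i\|_2\lesssim s^{|\nu|}n^{1/(d+3)}$.

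Lemma \ref{l:band}, applied with $\tilde n$, gives $nh_k^d\ge\tilde nh_0^d=e_0^{-2}\ge\tilde n^{2/(d+2)}$. So $\ell\lesssim\log n$, and the bound is $\lesssim s^{|\nu|}(nh_k^d\log n)^{1/2}$. After division by $n$ this is the left side of \eqref{eq:noise} with $\tilde n$ in place of $n$, as required. \qed

\subsection{Proof of Theorem \ref{thm:ci}}

Fix a side. Let $\beta_\alpha$ be the coefficients of $P^*$, and let $\xi_i=Y_i-\sum_{|\alpha|\le p}\beta_\alpha W_{\alpha,i}$. Then
\[
 \widetilde Y_i-\mu(0)=\xi_i-\sum_{1\le|\alpha|\le p}(\widehat\beta_\alpha-\beta_\alpha)W_{\alpha,i}.
\]
Given $\bX_i\in G_h$, the variable $\xi_i$ has a bounded fourth moment. Its variance is at least $1/L$, because $Y_i$ and $\bU_i$ are independent given $\bX_i$. Its mean is $O(h^q)$, and $h^q\le h_0^q\le e_0=(nh_0^d)^{-1/2}=o((nh^d)^{-1/2})$.

The window contains $n_t\asymp nh^d$ units with probability tending to one. For $|\alpha|=k\ge1$, the window average of $W_{\alpha,i}$ is $O_\P(h^k+(nh^d)^{-1/2})$ and that of $W_{\alpha,i}^2$ is $O_\P(1)$. By \eqref{eq:coef}, $\widehat\beta_\alpha-\beta_\alpha=O_\P(e_k)$. Since $e_kh^k\le e_0$ and $e_k\to0$, the correction term changes the sample mean by $o_\P((nh^d)^{-1/2})$ and the sample variance by $o_\P(1)$.

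Conditionally on which units fall in the two windows, the $\xi_i$ are independent. Lyapunov's theorem, Chebyshev's inequality for the sample variances, and Slutsky's lemma complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bounds are Theorems \ref{thm:any} and \ref{thm:smooth}.

\emph{Parts (i) and (ii).} We check the hypothesis of Lemma \ref{l:dens} in each case.
\begin{itemize}
\item \emph{Smooth point, $m=\mS$.} Either side contains the cone over some arc $\Omega$. Homogeneous polynomials of degree $k$ form a space of dimension $k+1$, while $\dim V_k=2\lceil k/2\rceil-1\le k$. So a nonzero one is orthogonal to $V_k$.
\item \emph{Kink, $m=\mK$.} The side whose angle exceeds $\pi$ contains the cone over $\Omega=I\cup(-I)$ for a short arc $I$. By counting dimensions, some nonzero homogeneous polynomial of degree $k$ is orthogonal on $\Omega$ to all those of degree $k-2$. On the circle, a monomial of degree less than $k$ with the parity of $k$ equals a homogeneous polynomial of degree $k-2$. Monomials of the other parity are orthogonal by symmetry.
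\item \emph{Dimension $d\ge3$, $m=\mK$.} After shrinking $\Omega$ and rotating the coordinates, $\Omega$ is a cap around the last axis. Take $\operatorname{Re}(u_1+\mathrm iu_2)^k$. Averaging over rotations of the $(u_1,u_2)$-plane shows that it is orthogonal on $\Omega$ to every polynomial of degree less than $k$.
\end{itemize}

Lemmas \ref{l:dens} and \ref{l:info} now bound the Kullback--Leibler divergence between the two laws of the observed sample by $C\kappa^2$. For small $\kappa$, their total variation distance is at most $1/4$. Mollifying $f$ gives a continuous density with the same bounds, within $1/(4n)$ of $f$ in $L^1$. This moves each law of the sample by at most $1/8$ in total variation. For $L\ge L_0$, both hypotheses then satisfy Assumption \ref{a:dgp}, and their distance is at most $1/2$. The sum of the two risks of any estimator is at least $\kappa e_0/2$.

\emph{Part (iii).} We hide $P^\circ$ by moving the boundary. Let $m=\mK$, let $H_k=r^k\cos k\theta$ in polar coordinates, and let $J=4p+2$ and $\theta_j=2\pi j/J$. For $y\in\R^J$ with all $|y_j|<\pi/(4J)$, define
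\[
 \Omega(y)=\bigcup_{j=1}^J\,[\theta_j-\pi/J,\ \theta_j+y_j].
\]
The set $\Omega(0)$ is invariant under rotation by $2\pi/J$, so $\int_{\Omega(0)}\exp(\mathrm il\theta)\dif\theta=0$ for $0<|l|<J$. Hence $H_j$ is orthogonal to $V_k$ on $\Omega(0)$ whenever $k\le j\le p$.

Fix $k\ge1$. For $Q'\in V_k$ set $y_j=H_\lambda(\theta_j)Q'(\theta_j)$, and consider the equations
\[
 \int_{\Omega(y)}H_\lambda Q\dif\theta=0\qquad\text{for all }Q\in V_k
\]
in the unknown $Q'$. They hold at $Q'=0$ on the face $\{\lambda_0=\dots=\lambda_{k-1}=0\}$ of the simplex. Their derivative in $Q'$ at $0$ is the form $\sum_jH_\lambda(\theta_j)^2Q'(\theta_j)Q(\theta_j)$. This form is positive definite, because a nonzero trigonometric polynomial of degree below $2p$ has fewer than $J$ zeros. By the implicit function theorem and compactness, there is a solution $y(\lambda)$ on a neighborhood of the face, with a bounded derivative and with $|y_j|<\pi/(4J)$. By \eqref{eq:zone}, $\lambda(r)$ lies in this neighborhood for all $r\in I_k$ when $K$ is large.

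Put $y(r)=y(\lambda(r))$ on each of $I_1,\dots,I_p$, and $y(r)=0$ for $r>h_p$. Since $\|\lambda'(r)\|\lesssim1/r$, we have $\|y'(r)\|\lesssim1/r$ apart from at most $p+1$ jumps. Let $\A_1$ be the closure of
\[
 \{(r,\theta):r\le Kh_0,\ \theta\notin(\tfrac{\pi}{2J},\tfrac{3\pi}{4J})\}
 \ \cup\ \{(r,\theta):Kh_0<r\le\tfrac12,\ \theta\in\Omega(y(r))\}.
\]
This is a disc with a notch that reaches the origin, together with $J$ disjoint arms. The notch opens into the gap between two arms. The boundary is therefore a Jordan curve through $0$, and the bound on $y'$ shows that its length is bounded. Each side occupies at least a fixed share of every circle around $0$ of radius at most $1/2$, so Assumption \ref{a:geom} holds at $0$. With the uniform density, $\A_1$ hides $P^\circ$. Lemma \ref{l:info} and the two-point argument above finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:uniform}}

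The upper bound is Theorem \ref{thm:any}(ii). For the lower bound, carry out Section \ref{sec:hidden} with $m=\mK$ and with $n/\log n$ in place of $n$. Fix $0<c<1/(4q+2)$ and let $J=\lfloor n^c\rfloor$. Let $\A_1$ be the square $[-1/2,1/2]^2$ with its top edge replaced by $J$ equal teeth of slopes $\pm1$. Its boundary has bounded length and satisfies Assumption \ref{a:geom} everywhere with a fixed constant.

Let $\bx_1,\dots,\bx_J$ be the tips of the teeth. Since $h_p=o(1/J)$, the balls $B_j=B(\bx_j,h_p)$ are disjoint, and in each of them $\A_0$ is a sector of angle $3\pi/2$. Place a translate of the function $\widetilde f$ from Lemma \ref{l:dens} in every $B_j$, put the value $1$ elsewhere, and normalize. As before, mollification changes the law of the complete sample arbitrarily little, so we may work with this density. Let $\mu_1=0$ and $\mu_0=\sum_jb_j\,g(\cdot-\bx_j)$, where the $b_j$ are independent and uniform on $\{0,1\}$.

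Condition on which units fall in which ball. The balls have a common probability $\varpi$, and $n\varpi$ grows polynomially. So, with probability tending to one, each ball contains at most $2n\varpi$ units; assume this. The blocks formed by $b_j$ and the complete data of the units in $B_j$ are independent of each other and of the remaining data. The estimator at $\bx_j$ depends on block $j$ only through
\[
 O_j=(Y_i,T_i,D_i(\bx_j),\bZ_i)_{i:\,\bX_i\in B_j}.
\]
Let $p_{j0}$ and $p_{j1}$ be the densities of $O_j$ given $b_j=0$ and $b_j=1$. By Lemma \ref{l:info}, the divergence for one unit in $B_j$ is $\lesssim\kappa^2\log n/(n\varpi)$. So the Kullback--Leibler divergence of $p_{j1}$ from $p_{j0}$ is at most $C\kappa^2\log n$. The inequality $\int\min\{p_{j0},p_{j1}\}\ge\frac12\exp(-\mathrm{KL})$ \citep[Lemma 2.6]{Tsy} shows that this overlap is at least $\frac12n^{-c/2}$ when $\kappa$ is small.

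Flag each block $j$, using independent randomization, with probability $\min\{p_{j0},p_{j1}\}(O_j)/p_{jb_j}(O_j)$. The flags are independent, and each has probability equal to the overlap. So some block is flagged with probability tending to one. Given that block $j$ is flagged, $b_j$ is uniform and independent of $O_j$. The event that no earlier block is flagged involves only other blocks. Hence, given that $j$ is the first flagged index, $b_j$ is uniform and independent of $\widetilde\tau(\bx_j)$. Since $\tau(\bx_j)=-b_j\kappa e_0$, the error at $\bx_j$ is then at least $\kappa e_0/2$ with probability at least $1/2$. \qed

\subsection{Proof of Theorem \ref{thm:unknown}}

Here $p=1$ and $\mK=\mS$. Compute \eqref{eq:def} at $\sigma=1$ and use the uncorrected powers $W_{\nu,i}=\bZ_i^\nu$. For the $j$th coordinate instrument, add $\gamma_j\,n^{-1}\sum_i\1(\bX_i\in G_r)$ to $\widehat S$. Minimize \eqref{eq:J} jointly over $\|P\|\le L$ and $\gamma\in[-dL^2,dL^2]^d$.

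Let $\Sigma=\E[\bU_i\bU_i^\top]$. The expectation for $\nu=0$ is still \eqref{eq:S}. For the $j$th coordinate it is $\int_{G_r}\{u_j(\mu-P)+\zeta_j\}f\dif\bu$, where $\zeta=\gamma-\Sigma\nabla P$. The pair $(P^*,\Sigma\nabla P^*)$ is feasible and has $\zeta=0$. Steps 1 and 2 of the proof of Theorem \ref{thm:any} need only four moments of $\bU_i$. They give \eqref{eq:pop} for $\nu=0$ and, with $h=h_1$,
\[
 \Big|\int_{G_r}(u_jR-\widehat\zeta_j)f\dif\bu\Big|\le\Lambda e_1h^{d+2}\qquad(r\le h).
\]
Let $Q(\bv)=R(h\bv)$. Taking $r=\lambda h$ with $\lambda\in(0,1)$ shows that $|\widehat\zeta_j|\lesssim\lambda h\|Q\|+\lambda^{-d}\Lambda e_1h^2$. Taking $r=h$ and applying Lemma \ref{l:gram} gives
\[
 \|Q\|\lesssim\Lambda e_1h+\max_j|\widehat\zeta_j|/h\lesssim\lambda\|Q\|+\lambda^{-d}\Lambda e_1h .
\]
For a small fixed $\lambda$ this yields $\|R_1\|\lesssim\Lambda e_1$. The step $k=0$ of \eqref{eq:coef} is unchanged. \qed

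\subsection{Proof of Theorem \ref{thm:private}}

\emph{Lower bound.} For $m=\mP$ and $k\ge1$, the space $V_k$ consists of the constants, so Lemma \ref{l:dens} applies to any cone. The proof of Lemma \ref{l:info} used the Gaussian law only for \eqref{eq:ring} with $m_k\ge1$ and $r\le\sigma$. In that case $\int g\dif\pi_r=0$. Let $\mathsf Q$ be $\sigma$-private and let $\bar{\mathsf Q}=\int\mathsf Q(\cdot\mid\bu)\,\pi_r(\mathrm d\bu)$. For every event $F$,
\[
 \Big|\int g(\bu)\,\mathsf Q(F\mid\bu)\,\pi_r(\mathrm d\bu)\Big|
 =\Big|\int g(\bu)\{\mathsf Q(F\mid\bu)-\bar{\mathsf Q}(F)\}\,\pi_r(\mathrm d\bu)\Big|
 \le\{\exp(2r/\sigma)-1\}\,g_r\,\bar{\mathsf Q}(F).
\]
Thus $|\bar g|\lesssim(r/\sigma)g_r$ almost surely given $D=r$, and \eqref{eq:ring} holds uniformly in $\mathsf Q$. The two-point argument of Theorem \ref{thm:minimax} applies.

\emph{Upper bound.} We use the Laplace mechanism \citep{DMNS}. Let $\Phi(\theta)=(\theta^\nu:1\le|\nu|\le2p)$, and choose $C_0$ so that $\|\Phi(\theta)-\Phi(\theta')\|_1\le C_0\|\theta-\theta'\|$ on the unit sphere. Release
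\[
 \bZ_i=\Phi(\bX_i/D_i)+(C_0\sigma/D_i)\,\boldsymbol\epsilon_i,
\]
where $\boldsymbol\epsilon_i$ has independent standard Laplace coordinates. For two locations $\bu=r\theta$ and $\bu'=r\theta'$, the log likelihood ratio is at most $r\|\theta-\theta'\|/\sigma=\|\bu-\bu'\|/\sigma$. So the release is $\sigma$-private.

Set $W_{0,i}=1$ and $W_{\nu,i}=D_i^{|\nu|}Z_{\nu,i}$. These variables are conditionally unbiased for $\bX_i^\nu$. On $G_h$ with $h\le s$, and for $\nu\ne0$, their conditional second moment is $\lesssim h^{2|\nu|}(s/h)^2\le1$. Use \eqref{eq:J} with the single profile $\mP$, but with $|\nu|\le k$ in place of $|\nu|\le m_k$. The sampling error in Step 1 is now of order $h_k^{d+|\nu|}(s/h_k)^{\min\{|\nu|,1\}}(nh_k^d)^{-1/2}$, which is at most $e_kh_k^{d+k+|\nu|}$. Steps 2 and 3, with Lemma \ref{l:gram}, give the rate $\rho_n(\mP)$. When $d=2$, the product in \eqref{eq:def} telescopes to $a_0=3/(2q+4)$. \qed

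\end{document}
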